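# Width Lower Bounds for Random Feature Regression with Adaptively Chosen Nearly Orthogonal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zhu proved that, on a fixed $\ell$-orthonormal dataset of $n$ unit vectors in $\mathbb R^d$, random feature ridge regression (RFRR) agrees with kernel ridge regression (KRR) once the width $N$ exceeds $n$ by a polylogarithmic factor. We determine how far this extends to data that depend on the random weights. We assume Gaussian weights, a non-affine Lipschitz activation, and $n=o(d^{(\ell+1)/2})$, which is automatic for $\ell\ge2$.

Take any $\ell$-orthonormal dataset and allow each point to move by at most $r$, subject to the dataset staying nearly orthogonal. The worst-case smallest eigenvalue of the normalized kernel matrix tends to $0$ if $N\ll n(1+r^2d)$, and to $1$ if $N\gg n(1+r^2d)$. For $n\ll N\ll r^2nd$, we construct perturbations on which RFRR and KRR disagree in training error (random labels, fixed positive ridge), in cross-validation (random labels, small ridge), and in generalization error (matched teacher, test point orthogonal to the data). A guarantee for all nearly orthogonal datasets therefore needs width of order $nd$, and $N\gg nd\log^4N$ suffices for uniform concentration of the kernel matrix.

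Finally, if $d\gtrsim n^{2/(\ell+1)}\log n$, every continuous feature map with fewer than $c\,n^{\ell/(\ell+1)}d$ features has a singular Gram matrix on some nearly orthogonal dataset.

## 1 Introduction

A two-layer network whose first layer $W\in\mathbb R^{N\times d}$ is frozen at a Gaussian initialization is a linear model in the features $\sigma(Wx)$. Fitting its output layer with a ridge penalty gives random feature ridge regression (RFRR). On a dataset $X=[x_1,\dots,x_n]$, the fit is governed by the first of the two matrices

$$K_N(X)=\frac1N\sigma(WX)^\top\sigma(WX),\qquad K(X)=\mathbb E_w\big[\sigma(X^\top w)\sigma(X^\top w)^\top\big].\tag{1.1}$$

Here $w$ is a standard Gaussian vector independent of $X$. The second matrix defines the kernel ridge regression (KRR) obtained at infinite width.

Wang and Zhu [WZ23] compared the two methods under a purely geometric hypothesis. They call a sequence of datasets with unit columns *$\ell$-orthonormal* if

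$$\Delta_\ell(X):=\big\|(X^\top X)^{\odot(\ell+1)}-I\big\|_F\longrightarrow0.\tag{1.2}$$

Their central estimate [WZ23, Proposition C.1] concerns the normalized matrix $S(X)=K(X)^{-1/2}K_N(X)K(X)^{-1/2}$. With high probability,

$$\|S(X)-I\|\le\operatorname{polylog}(N)\sqrt{n/N}.\tag{1.3}$$

They then show that the training errors, cross-validations and generalization errors of RFRR and KRR agree when $N\gg n\operatorname{polylog}N$.

The width in (1.3) is optimal up to logarithms, because $K_N$ is singular for $N<n$. There is a second restriction: the dataset is fixed before $W$ is drawn. Since (1.2) can be checked on the data alone, one may hope that it certifies a dataset whatever its origin. This would cover data collected with the help of the model, or edited by someone who knows its weights. We show that a guarantee of this kind costs a factor $d$ in the width.

### 1.1 Our Contributions

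The first three results below concern Gaussian weights and non-affine Lipschitz activations. Their lower bounds assume $n=o(d^{(\ell+1)/2})$.

- **A sharp width threshold.** If $n\le N=o(r^2nd)$, *every* $\ell$-orthonormal dataset can be moved by at most $r$ per point so that it stays $\ell$-orthonormal and a random label vector lies almost in the null space of $K_N$ (Theorem 2.4). A converse without logarithmic loss places the threshold for the smallest eigenvalue at $N\asymp n(1+r^2d)$ (Corollary 2.6).
- **Failure of the error approximations.** For $n\ll N\ll r^2nd$, such perturbations give counterexamples to adaptive versions of the training error, cross-validation and generalization error approximations of [WZ23] (Theorems 2.7 and 2.8).
- **The uniform rate.** When $N\gg nd\log^4N$, the worst case of $\|S(X)-I\|$ over nearly orthogonal datasets has order $\sqrt{nd/N}$, up to a factor $\log^2N$ (Theorem 2.9).
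- **Arbitrary feature maps.** If $d\gtrsim n^{2/(\ell+1)}\log n$, a continuous feature map that is nondegenerate on all nearly orthogonal datasets needs at least of order $n^{\ell/(\ell+1)}d$ features (Theorem 2.10). This covers trained weights and any depth.

Section 2 states the results. Appendix A collects the tools, and Appendix B contains the proofs.

### 1.2 Related Work

**Data independent of the weights.** The matrix $K_N$ and the errors of RFRR have been analyzed for deterministic data in [LLC18, WZ23, WZ24] and for random data in [MMM22, HLM24, DLM24]. Width bounds for the rank of the feature matrix on fixed separated data appear in [BRS26]. In these works the data do not depend on $W$.

**Uniform kernel approximation.** Uniform entrywise bounds for random Fourier features have order $\sqrt{d/N}$ up to logarithms [RR07, SS15]. They control $n\times n$ matrices in spectral norm when $N\gg n^2d$. The scaling $n^2d$ also appears in restricted isometry bounds for sketches of separated $n$-component mixtures [GBKT21, BG24]. Our two-sided upper bound is a short application of a theorem of Brugiapaglia, Dirksen, Jung and Rauhut [BDJR21], which builds on [RV08]. Our one-sided upper bound follows the truncation and contraction approach of [KM15]. The main work of this paper is in the lower bounds.

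**Memorization and adversarial examples.** Exchanging the roles of neurons and data points turns our problem into one of memorization [BELM20, MZ22]. The closest earlier work is by Daniely [Dan20]. He shows that one gradient step from $q$ orthonormal neurons fits the signs of $qd/\log^4d$ randomly labeled Gaussian points, for activations with $\mathbb E\sigma'=0$. We borrow the idea of a single step analyzed by leaving one term out. Our step is not a gradient step. It allows $n\gg d$ and any non-affine Lipschitz activation, achieves mean-square accuracy without logarithmic loss, and preserves (1.2).

Adversarial perturbations of a single input to a random network are studied in [DS20, MW23], and Proposition B.5 uses Gaussian conditioning in the spirit of [MW23]. The scale $\sqrt{nd/N}$ also occurs in the law of robustness [BS21], which concerns Lipschitz constants of interpolants.

**Regular maps.** A continuous map $\mathbb R^d\to\mathbb R^N$ that sends any $2k$ distinct points to linearly independent vectors must have $N\ge(d+1)k$ [BRS60]; see [BLZ16] for improvements. These results do not control the angles between the dependent points, so $K$ itself may be almost singular on them. Theorem 2.10 supplies this control by combining the Borsuk–Ulam theorem with set systems that have small intersections, as in [NW94].

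## 2 Main results

**Notations.** A *dataset* is a matrix in $\mathbb R^{d\times n}$ with unit columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the Hadamard product, and $\operatorname{tr}=\frac1n\operatorname{Tr}$. For a function $F$ on $\mathbb R$, $\|F\|_p$ is its Gaussian $L^p$ norm and $\zeta_q(F)$ is its $q$-th normalized Hermite coefficient. We set $\zeta_q=\zeta_q(\sigma)$ and $\sigma_{>L}^2=\sum_{q>L}\zeta_q^2$. The integer $\ell\ge0$ is fixed, and limits are taken as $n\to\infty$.

### 2.1 Model Assumptions

**Assumption 2.1.** The rows $w_1,\dots,w_N$ of $W$ are independent $\mathcal N(0,I_d)$ vectors.

**Assumption 2.2.** The activation $\sigma$ is $1$-Lipschitz and is not affine.

This includes ReLU, leaky ReLU, softplus, sigmoid and tanh. Such a function is not a polynomial, so $\lambda_0:=\frac12\sigma_{>\ell}^2$ is positive. Every dataset with $\Delta_\ell(X)\le\frac12$ satisfies $K(X)\succeq\lambda_0I$ (Lemma A.1).

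**Assumption 2.3.** The reference dataset $\bar X$ is deterministic, $\Delta_\ell(\bar X)\to0$, and $n=o(d^{(\ell+1)/2})$.

Under the last condition such datasets exist, since independent uniform points have $\mathbb E\Delta_\ell^2\le Cn^2d^{-(\ell+1)}$. For $\ell\ge2$, the last condition follows from $\Delta_\ell(\bar X)\to0$. This is clear when $n<2d$. When $n\ge2d$, the bound $\|\bar X^\top\bar X\|_F^2\ge n^2/d$ and Jensen's inequality give $\Delta_\ell(\bar X)^2\ge n^2(2d)^{-(\ell+1)}$.

The admissible perturbations of $\bar X$ form the set

$$\mathcal B(\bar X,r,\delta)=\Big\{X:\ \max_i\|x_i-\bar x_i\|\le r,\ \ \Delta_\ell(X)\le\delta\Big\}.$$

The case $r=0$ is the setting of [WZ23]. For $r=2$, this set contains all datasets with $\Delta_\ell\le\delta$.

### 2.2 The Width Threshold

**Theorem 2.4 (Lower bound on the width).** *Suppose Assumptions 2.1–2.3 hold, $r_n\in(0,2]$, and $n\le N=o(r_n^2nd)$. Let $y$ be uniform on $\{\pm1\}^n$ and independent of $W$. There is a dataset $X$, built from $\bar X$, $y$, $W$ and auxiliary randomness, such that $\max_i\|x_i-\bar x_i\|\le r_n$ for large $n$ and*

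$$\Delta_\ell(X)\to0,\qquad\frac1n\,y^\top K_N(X)\,y\to0\qquad\text{in probability.}$$

On the same dataset, $\frac1ny^\top K(X)y\ge\lambda_0$ with probability tending to one. At width $N=n\operatorname{polylog}n$, it is enough to move each point by $\operatorname{polylog}(n)/\sqrt d$.

**Theorem 2.5 (Converse).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\eta\in(0,1)$. There are $C,c>0$, depending only on $\sigma,\ell,\eta$, with the following property. For any deterministic dataset $\bar X$, any $r\in[0,2]$ and any $N\ge Cn(1+r^2d)$, with probability at least $1-e^{-cN}$,*

$$K_N(X)\succeq(1-\eta)K(X)\qquad\text{for all }X\in\mathcal B(\bar X,r,\tfrac12).$$

**Corollary 2.6 (Threshold).** *Under Assumptions 2.1–2.3, for any $r_n\in[0,2]$ and fixed $\delta\in(0,\frac12]$,*

$$\inf_{X\in\mathcal B(\bar X,r_n,\delta)}\lambda_{\min}(S(X))\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}0&\text{if }N\ll n(1+r_n^2d),\\ 1&\text{if }N\gg n(1+r_n^2d).\end{cases}$$

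To prove Theorem 2.4, we move each point by $\rho$ toward a signed sum of noisy copies of the $N$ weight vectors. Each neuron is correlated with its own term in that sum. Summed over the data points, this changes its response to the label vector by a prescribed amount, of order up to $\rho\sqrt{nd/N}$. The difficulty is to show that the other $N-1$ terms have little effect when $n\gg d$, and that (1.2) survives. For this we choose signs that correlate with $\sigma'$ but have no Hermite component of degree at most $\ell$.

### 2.3 Errors of RFRR When $n\ll N\ll nd$

#### 2.3.1 Training Error and Cross-validations

Let $A$ be $K_N(X)$ for RFRR and $K(X)$ for KRR. Put $A_\lambda=A+\lambda I$ and $\alpha=A_\lambda^{-1}y$. As in [WZ23], the training error, leave-one-out cross-validation and generalized cross-validation are

$$E_{\rm train}=\frac{\lambda^2\|\alpha\|^2}n,\qquad{\rm CV}=\frac1n\sum_{i=1}^n\frac{\alpha_i^2}{[A_\lambda^{-1}]_{ii}^2},\qquad{\rm GCV}=\frac{\|\alpha\|^2}{n(\operatorname{tr}A_\lambda^{-1})^2}.$$

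Superscripts $\mathsf{RF}$ and $\mathsf K$ distinguish the two methods.

**Theorem 2.7.** *In the setting of Theorem 2.4, suppose also that $N/n\to\infty$. The dataset $X$ can be chosen so that, for every fixed $\lambda>0$,*

$$E_{\rm train}^{\mathsf{RF}}=1-o_{\mathbb P}(1),\qquad\min\{{\rm CV}^{\mathsf{RF}},{\rm GCV}^{\mathsf{RF}}\}\ge(1+\lambda_0/\lambda)^2-o_{\mathbb P}(1),$$

*whereas, with probability tending to one,*

$$E_{\rm train}^{\mathsf K}\le(1+\lambda_0/\lambda)^{-2},\qquad\max\{{\rm CV}^{\mathsf K},{\rm GCV}^{\mathsf K}\}\le\|\sigma\|_2^4/\lambda_0^2.$$

For small $\lambda$, KRR almost interpolates the labels. RFRR does no better than the zero predictor, although it has many more parameters than data points. The cross-validation gap can be made arbitrarily large by decreasing $\lambda$.

#### 2.3.2 Generalization Error

We use the teacher model of [WZ23] with teacher activation equal to $\sigma$. The labels are $\sigma(X^\top\beta)+\varepsilon$, where $\beta\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2I_n)$ are independent of each other and of $(W,X)$.

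At a unit test point $x_*$, each method predicts the inner product of the labels with $s=A_\lambda^{+}A(X,x_*)$. Here $A(X,x_*)$ is the vector of kernel values and $+$ denotes the pseudoinverse. The generalization error is

$$\mathcal L=\mathbb E_{\beta,\varepsilon}\big(\langle s,\sigma(X^\top\beta)+\varepsilon\rangle-\sigma(\langle\beta,x_*\rangle)\big)^2.\tag{2.1}$$

**Theorem 2.8.** *Suppose Assumptions 2.1–2.3 hold, $r_n\in(0,2]$, and $n\ll N\ll r_n^2nd$. Let $x_*$ be a deterministic unit vector orthogonal to the columns of $\bar X$, and fix $\lambda,\sigma_\varepsilon\ge0$. There are $c=c(\sigma,\ell,\lambda)>0$ and $\delta_n\to0$ such that, with probability tending to one, some $X\in\mathcal B(\bar X,r_n,\delta_n)$ with $X^\top x_*=0$ satisfies*

$$\mathcal L^{\mathsf{RF}}\ge\mathcal L^{\mathsf K}+c.$$

The test-point condition of [WZ23] holds trivially here, and the perturbation uses no knowledge of $\beta$ or $\varepsilon$.

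### 2.4 The Uniform Rate of Concentration

**Theorem 2.9.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) For each $\mu>0$ there is $C=C(\sigma,\mu)$ with the following property. If $N\ge3$ and $\epsilon:=C\log^2(N)\sqrt{nd/N}\le\frac12$, then with probability at least $1-C/N$,*

$$\|S(X)-I\|\le\epsilon\qquad\text{for every dataset }X\text{ with }K(X)\succeq\mu I.$$

*On this event, for all such $X$, all $y\in\mathbb R^n$ and all $\lambda\ge0$, each of $E_{\rm train}$, ${\rm CV}$ and ${\rm GCV}$ differs between RFRR and KRR by at most $C\epsilon\|y\|^2/n$. The errors (2.1) differ by at most $C(1+\sigma_\varepsilon^2)\epsilon$ whenever $K([X,x_*])\succeq\mu I$.*

*(ii) Suppose $n=o(d^{(\ell+1)/2})$, $N\ge nd$, and $0<\eta_n=o(\sqrt{nd/N})$. There is a dataset $X$, depending on $W$, such that $\Delta_\ell(X)\to0$ in probability and $\mathbb P(\|S(X)-I\|\ge\eta_n)\to1$.*

With $\mu=\lambda_0$, part (i) covers all datasets with $\Delta_\ell\le\frac12$.

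### 2.5 A Lower Bound for Arbitrary Feature Maps

The last result is deterministic. It limits what can be gained by changing the weights or the architecture.

**Theorem 2.10.** *Let $\phi:\mathbb S^{d-1}\to\mathbb R^N$ be continuous and let $n\ge2$.*

*(i) Suppose $\epsilon\in(0,1]$, $\epsilon^2d\ge192\log n$, and $N<\epsilon nd/72$. Then there are unit vectors $x_1,\dots,x_n$ with $|\langle x_i,x_{i'}\rangle|\le\epsilon$ for $i\ne i'$ such that $\phi(x_1),\dots,\phi(x_n)$ are linearly dependent.*

*In particular, for $\delta\in(0,1]$, there is such a dependent dataset with $\Delta_\ell(X)\le\delta$ whenever*

$$d\ge192\,(n/\delta)^{2/(\ell+1)}\log n\qquad\text{and}\qquad N<\tfrac1{72}\,\delta^{1/(\ell+1)}\,n^{\ell/(\ell+1)}\,d.$$

*(ii) Suppose Assumption 2.2 holds, $n$ and $d$ are even, and $\mathbb R^{d/2}$ contains a dataset of $n/2$ points with $\Delta_\ell\le\frac12$. There is $\mu=\mu(\sigma,\ell)>0$ such that, if $N<nd/4$, some dataset with $K(X)\succeq\mu I$ has linearly dependent features.*

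**Remark 2.11 (Optimality).** By part (ii) and Theorem 2.9(i), Gaussian features have the smallest possible width, up to a factor $\log^4N$, for the class $\{K(X)\succeq\mu I\}$.

Part (i) has the right order for $\ell=0$. Indeed, the map $x\mapsto(\zeta_0,\sigma_{>0}x)$ has only $d+1$ coordinates, and its Gram matrix is within $2\sigma_{>0}^2\Delta_0(X)$ of $K(X)$. Gaussian features need width of order $nd$ even for $\ell=0$. Thus Theorem 2.4 cannot be deduced by counting parameters.

## 3 Conclusion

Near orthogonality and width slightly above $n$ make RFRR behave like KRR when the data are independent of the weights. Under Assumptions 2.1–2.3, if each point may move by $r$ after the weights are drawn, the width needed to preserve the smallest eigenvalue is of order $n(1+r^2d)$. This holds around every $\ell$-orthonormal dataset.

Three questions remain open. We do not know whether the logarithms in Theorem 2.9(i) are needed on nearly orthogonal data. For $\ell\ge1$, the optimal width over all continuous feature maps is only located between $n^{\ell/(\ell+1)}d$ and $nd$. Finally, we have not treated activations of superlinear growth, which [WZ23] allow.

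## Appendix A. Additional Notations and Tools

Write $m=\ell+1$, $\Delta=\Delta_\ell$, $\hat z=z/\|z\|$, and $\operatorname{clip}(t)=\max(-1,\min(t,1))$. For random variables, $Z=O(t)$ means that $\|Z\|_{L^p}\le C_pt$ for every fixed $p$ and all large $n$, uniformly in the indices $i,j$.

For unit vectors $x,x'$ and a square-integrable function $F$,

$$\mathbb E_w\big[F(\langle w,x\rangle)F(\langle w,x'\rangle)\big]=\sum_{q\ge0}\zeta_q(F)^2\langle x,x'\rangle^q.\tag{A.1}$$

We use the following published results.

**(T1) Hypercontractivity** [Jan97, Chapter 5]. A polynomial $P$ of degree at most $L$ in Gaussian variables satisfies $\|P\|_4\le3^{L/2}\|P\|_2$.

**(T2) Contraction** [LT91, Theorem 4.12]. Let $e_j$ be independent uniform signs, let $\varphi_j$ be $1$-Lipschitz with $\varphi_j(0)=0$, and let $T\subset\mathbb R^N$ be bounded. For $p\ge1$,

$$\Big\|\sup_{t\in T}\Big|\sum_je_j\varphi_j(t_j)\Big|\Big\|_p\le2\Big\|\sup_{t\in T}\Big|\sum_je_jt_j\Big|\Big\|_p.$$

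**(T3) Matrix Chernoff bound** [Tro15, Theorem 5.1.1]. If $R$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $L$, then $\mathbb E\|R\|\le2\|\mathbb ER\|+L\log n$.

**(T4) Restricted isometry** [BDJR21, Theorem 1.1]. There are absolute constants $\kappa,c_0,c_1>0$ with the following property. Let $Z_1,\dots,Z_N$ be independent copies of $Z\in\mathbb R^M$, where $\|Z\|_\infty\le H$. Let $T\subset\{v:\|v\|_1\le\sqrt s\}$ and $\delta\in(0,\kappa)$. If $N\ge c_0H^2\delta^{-2}s\log(eM)\log^2(sH^2/\delta)$, then with probability at least $1-2e^{-\delta^2N/(sH^2)}$,

$$\sup_{v\in T}\Big|\frac1N\sum_j\langle v,Z_j\rangle^2-\mathbb E\langle v,Z\rangle^2\Big|\le c_1\delta\Big(1+\sup_{v\in T}\mathbb E\langle v,Z\rangle^2\Big).$$

**Lemma A.1.** *Let $\Delta(X)\le\frac12$ and $G=X^\top X$. Then $\frac12I\preceq G^{\odot q}\preceq\frac32I$ for $q\ge m$, and*

$$K(X)-\zeta_0^2\mathbf 1\mathbf 1^\top\succeq\lambda_0I,\qquad\frac1{n^2}\sum_{i,i'}|G_{ii'}|\le2n^{-1/m}.$$

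*Proof.* Since $|G_{ii'}|\le1$, we have $\|G^{\odot q}-I\|_F\le\Delta(X)$ for $q\ge m$. By (A.1), $K=\sum_q\zeta_q^2G^{\odot q}$, and every term is positive semidefinite. This gives the first two claims. Jensen's inequality bounds the off-diagonal part of the last average by $(\Delta(X)^2/n^2)^{1/(2m)}$. ∎

The next lemma is a standard variance inequality of Gebelein type.

**Lemma A.2.** *Let $z_1,\dots,z_n$ be jointly Gaussian centered vectors with $\mathbb Ez_iz_{i'}^\top=R_{ii'}I$ and $R_{ii}=1$. For square-integrable functions $F_i$,*

$$\operatorname{Var}\sum_iF_i(z_i)\le\|R\|\sum_i\operatorname{Var}F_i(z_i).$$

*Proof.* Let $v_\nu\in\mathbb R^n$ list the coefficients of $F_1,\dots,F_n$ on the normalized Hermite polynomial with multi-index $\nu$. The variance equals $\sum_{|\nu|\ge1}v_\nu^\top R^{\odot|\nu|}v_\nu$. For $q\ge1$, the Hadamard product of $\|R\|I-R\succeq0$ with $R^{\odot(q-1)}\succeq0$ gives $R^{\odot q}\preceq\|R\|I$. ∎

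Fix a version of $\sigma'$ with $|\sigma'|\le1$.

**Lemma A.3 (Linearization).** *There is a function $\varpi$, depending only on $\sigma$, with $\varpi(t)\to0$ as $t\to0$ and with the following property. Let $w$ be standard Gaussian and $u$ a unit vector. Let $x$ be a random unit vector independent of $w$, with $\|x-u\|\le t\le1$. For $0\le s\le t$ and any random variables $h,v$ with $|v|\le1$,*

$$\big\|\sigma(\langle w,x\rangle+h)-\sigma(\langle w,x\rangle)-sv\,\sigma'(\langle w,u\rangle)\big\|_4\le\|h-sv\|_4+s\,\varpi(t).$$

*Proof.* Replacing $h$ by $sv$ costs at most $\|h-sv\|_4$. The variable $g=\langle w,x\rangle$ is standard normal, and

$$|\sigma(g+sv)-\sigma(g)-sv\sigma'(g)|\le s\sup_{0<|t'|\le t}\Big|\frac{\sigma(g+t')-\sigma(g)}{t'}-\sigma'(g)\Big|.$$

The supremum is at most $2$ and tends to $0$ almost surely as $t\to0$. Hence it tends to $0$ in $L^4$. Finally, (A.1) gives

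$$\mathbb E\big(\sigma'(g)-\sigma'(\langle w,u\rangle)\big)^4\le8\sum_q\zeta_q(\sigma')^2\big(1-(1-t^2/2)^q\big),$$

which tends to $0$ with $t$. ∎

## Appendix B. Proofs of Main Results in Section 2

### B.1 The Perturbation

Throughout this subsection, Assumptions 2.1–2.3 hold and $N\ge n$. The construction has an integer parameter $d_0$ and a step size $\rho\in(0,\frac12]$. We require

$$\frac{d_0}d\to0,\qquad\frac{n^{2/m}}{d_0}\to0,\qquad\rho\to0,\qquad\theta:=\rho\sqrt{\frac{nd_0}N}\ \text{ bounded}.\tag{B.1}$$

We first choose the subspace in which the points will move.

**Lemma B.1.** *There are a deterministic subspace $V$ of dimension $d_0$ and a deterministic dataset $U=[u_1,\dots,u_n]$ in $V^\perp$ such that $\max_i\|u_i-\bar x_i\|\to0$ and $\Delta(U)\to0$. If $\bar X^\top x_*=0$, both $V$ and $U$ can be taken orthogonal to $x_*$.*

*Proof.* Let $P$ project onto a uniformly random subspace $V$ of dimension $d_0$. Let $u_i$ be the normalization of $(I-P)\bar x_i$. By [Ver18, Lemma 5.3.2], $\max_i\|P\bar x_i\|\le2\sqrt{d_0/d}$ with probability at least $1-2ne^{-cd_0}\to1$.

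The vector $(I-P)\bar x_i$ is the sum of a multiple of $\bar x_i$, with coefficient in $[0,1]$, and a rotationally invariant vector in $\bar x_i^\perp$ of norm at most $1$. Therefore

$$\mathbb E\sum_{i\ne i'}\langle(I-P)\bar x_i,\bar x_{i'}\rangle^{2m}\le C\big(\Delta(\bar X)^2+n^2d^{-m}\big)\to0.$$

So some realization of $V$ has both properties. For the last claim, carry out the argument inside $x_*^\perp$. ∎

The derivative $\sigma'$ is bounded and not almost everywhere constant, so it is not a polynomial. The Hahn–Banach theorem in Gaussian $L^1$ gives a measurable $\psi:\mathbb R\to[-1,1]$ with

$$\zeta_0(\psi)=\dots=\zeta_\ell(\psi)=0,\qquad\gamma:=\mathbb E_{g\sim\mathcal N(0,1)}[\psi(g)\sigma'(g)]>0.\tag{B.2}$$

Write $w_j=w_j^\perp+w_j^V$ according to $\mathbb R^d=V^\perp\oplus V$, and set $g_{ji}=\langle w_j,u_i\rangle$. Let $y$ be uniform on $\{\pm1\}^n$ and independent of $W$. Choose a measurable *profile* $b$ with values in $[-1,1]$, and put $b_j=b(w_j^\perp,y)$. The perturbed dataset is defined in three steps.

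1. Using independent auxiliary uniform variables, round $\psi(g_{ji})$ to a sign $\psi_{ji}\in\{\pm1\}$ with conditional mean $\psi(g_{ji})$.
2. Using independent standard Gaussian vectors $\xi_j\in V$, put $\tilde w_j=b_jw_j^V+\sqrt{1-b_j^2}\,\xi_j$.
3. Set

$$z_i=\frac1{\sqrt N}\sum_{j=1}^N\psi_{ji}\tilde w_j,\qquad\nu_i=\|\bar x_i+\rho y_i\hat z_i\|,\qquad x_i=\frac{\bar x_i+\rho y_i\hat z_i}{\nu_i}.\tag{B.3}$$

Then $|\nu_i-1|\le\rho$ and $\|x_i-\bar x_i\|\le2\rho$.

Let $\mathcal E$ be the $\sigma$-field generated by $y$, all $w_j^\perp$ and all $\psi_{ji}$. Given $\mathcal E$, the $\tilde w_j$ are independent standard Gaussian vectors in $V$, whatever the profile. Hence, given $\mathcal E$, the $z_i$ are jointly Gaussian, each standard in $V$, with correlation matrix

$$R=\frac1N\sum_{j=1}^N\psi_j\psi_j^\top,\qquad\psi_j=(\psi_{ji})_{i\le n}.$$

The vectors $\psi_j$ are independent and identically distributed. By (A.1) and (B.2), $|\mathbb ER_{ii'}|\le|\langle u_i,u_{i'}\rangle|^m$ for $i\ne i'$. In particular, $\|\mathbb ER\|\le1+\Delta(U)$. Hoeffding's inequality and (T3) give

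$$R_{ii'}=O\big(|\langle u_i,u_{i'}\rangle|+N^{-1/2}\big),\qquad\mathbb E\|R\|\le C\Big(1+\frac{n\log n}N\Big).\tag{B.4}$$

**Lemma B.2 (Near orthogonality is preserved).** $\mathbb E\Delta(X)^2\to0$.

*Proof.* Let $i\ne i'$. Given $\mathcal E$, write $z_{i'}=R_{ii'}z_i+\sqrt{1-R_{ii'}^2}\,z$, with $z$ standard Gaussian and independent of $z_i$. Then

$$|\langle\hat z_i,\hat z_{i'}\rangle|\le\frac{|R_{ii'}|\,\|z_i\|+|\langle\hat z_i,z\rangle|}{\|z_{i'}\|}=O\big(|\langle u_i,u_{i'}\rangle|+N^{-1/2}+d_0^{-1/2}\big).$$

Also $\langle\bar x_i,\hat z_{i'}\rangle=O(d_0^{-1/2})$, and $\rho N^{-1/2}=\theta/\sqrt{nd_0}\le Cd_0^{-1/2}$. Expanding (B.3) gives

$$\langle x_i,x_{i'}\rangle=O\big(|\langle\bar x_i,\bar x_{i'}\rangle|+|\langle u_i,u_{i'}\rangle|+d_0^{-1/2}\big).$$

Thus $\mathbb E\Delta(X)^2\le C\big(\Delta(\bar X)^2+\Delta(U)^2+n^2d_0^{-m}\big)\to0$. ∎

Put $a=y/\sqrt n$. For any dataset $X$ define $f_X(w)=\sum_ia_i\sigma(\langle w,x_i\rangle)$, so that

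$$a^\top K_N(X)a=\frac1N\sum_{j=1}^Nf_X(w_j)^2.\tag{B.5}$$

Averaging over $y$ first gives

$$\mathbb Ef_U(w)^4\le3\|\sigma\|_4^4,\qquad\mathbb E\big(f_{\bar X}(w)-f_U(w)\big)^2\le\max_i\|\bar x_i-u_i\|^2\to0.\tag{B.6}$$

A neuron that takes no part in the construction is almost unaffected by it.

**Lemma B.3.** *If $w$ is standard Gaussian and independent of all variables in the construction, then $\mathbb E(f_X(w)-f_U(w))^2\to0$. The same holds if the construction uses $N-1$ neurons.*

*Proof.* Let $D_i=\sigma(\langle w,x_i\rangle)-\sigma(\langle w,\bar x_i\rangle)$ and $D=\sum_ia_iD_i$. We have $\mathbb ED_i^2\le4\rho^2$.

The variable $D_i$ is a function of $w$ and $y_iz_i$. Given $(\mathcal E,w)$, the vector $y_iz_i$ is standard Gaussian. So the conditional mean and conditional variance of $D_i$ are functions of $w$ alone, and are independent of $(y,R)$. Averaging over $y$ for the mean, and applying Lemma A.2 for the variance, gives

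$$\mathbb E\big(\mathbb E[D\mid\mathcal E,w]\big)^2\le4\rho^2,\qquad\mathbb E\operatorname{Var}(D\mid\mathcal E,w)\le4\rho^2\,\mathbb E\|R\|.$$

By (B.4), $\mathbb ED^2\le C(\rho^2+\theta^2\log(n)/d_0)\to0$. Now apply (B.6). Replacing $N$ by $N-1$ changes only the constant in (B.4). ∎

In contrast, the neurons used in the construction are shifted by the profile.

**Proposition B.4.** *Uniformly in $i$, $j$ and the profile,*

$$\mathbb E\big(f_X(w_j)-f_U(w_j)-\gamma\theta b_j\big)^2\to0,\qquad\mathbb E\langle w_j,x_i-\bar x_i\rangle^2\to0.$$

*Proof.* By symmetry, take $j=1$. Let $z_i'=z_i-N^{-1/2}\psi_{1i}\tilde w_1$, and define $\nu_i'$ and $x_i'$ from $z_i'$ by (B.3). Then $X'$ is the dataset built from neurons $2,\dots,N$. The vector $w_1$ is independent of all variables in that construction.

*Step 1: the effect of one neuron on its own preactivations.* We have the identities

$$x_i-x_i'=\frac{\rho y_i(\hat z_i-\hat z_i')+(\nu_i'-\nu_i)x_i'}{\nu_i},\qquad\hat z_i-\hat z_i'=\frac{(z_i-z_i')+(\|z_i'\|-\|z_i\|)\hat z_i'}{\|z_i\|}.$$

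Here $\|z_i-z_i'\|=O(\sqrt{d_0/N})$ and $\sqrt{d_0}/\|z_i\|=1+O(d_0^{-1/2})$. It follows that $\|\hat z_i-\hat z_i'\|=O(N^{-1/2})$ and $\nu_i-\nu_i'=O(\rho N^{-1/2})$. Since $\langle w_1,x_i'\rangle$ and $\langle w_1,\hat z_i'\rangle$ are standard normal,

$$\langle w_1,x_i-x_i'\rangle=\frac{\rho y_i\psi_{1i}\langle w_1,\tilde w_1\rangle}{\nu_i\|z_i\|\sqrt N}+O(\rho N^{-1/2}).$$

Moreover, $\langle w_1,\tilde w_1\rangle=b_1d_0+O(\sqrt{d_0})$ and $\rho\sqrt{d_0/N}=\theta/\sqrt n$. Therefore

$$\langle w_1,x_i-x_i'\rangle=\frac\theta{\sqrt n}\Big(y_ib_1\psi_{1i}+O\big(\rho+d_0^{-1/2}\big)\Big).\tag{B.7}$$

Together with $\langle w_1,x_i'-\bar x_i\rangle=O(\rho)$, this proves the second claim.

*Step 2: linearization.* Apply Lemma A.3 with $x=x_i'$, $u=u_i$, $s=\theta/\sqrt n$ and $v=y_ib_1\psi_{1i}$. By (B.7), the error is $o(\theta/\sqrt n)$ in $L^4$, uniformly in $i$. Multiply by $a_i$ and sum. Since $\|a\|_1=\sqrt n$,

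$$f_X(w_1)=f_{X'}(w_1)+\theta b_1\cdot\frac1n\sum_{i=1}^n\psi_{1i}\sigma'(g_{1i})+o(1)\qquad\text{in }L^2.$$

*Step 3: the two remaining terms.* The average has mean $\gamma$. By (A.1) and Lemma A.1, its variance is at most $n^{-2}\sum_{i,i'}|\langle u_i,u_{i'}\rangle|\to0$. By Lemma B.3, $f_{X'}(w_1)-f_U(w_1)\to0$ in $L^2$. ∎

We also need the kernel values between the perturbed points and one additional point.

**Proposition B.5.** *Let $x_*$ be a unit vector orthogonal to $\bar X$, $U$ and $V$. Put $\omega_j=\sigma(\langle w_j,x_*\rangle)$, and suppose that $b_j$ is a function of $\omega_j$. The vector $k_N=\frac1N\sigma(WX)^\top\omega$ satisfies*

$$\mathbb E\big\|k_N-\zeta_0^2\mathbf 1-\gamma\theta\,\mathbb E[\omega_1b_1]\,a\big\|^2\le\frac{Cn}N+o(\theta^2).$$

*Proof.* Fix $i$. Let $z^*$ be a new standard Gaussian vector in $V$, and define

$$w_j^*=w_j-N^{-1/2}b_j\psi_{ji}(z_i-z^*).$$

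Given $\mathcal E$, the covariance of $w_j^V$ with $z_i$ is $N^{-1/2}b_j\psi_{ji}I$. Computing covariances shows that $z_i$ and the $V$-components of $w_1^*,\dots,w_N^*$ are conditionally independent standard Gaussian vectors. Hence the pairs $(w_j^*,\psi_{ji})$ are independent and identically distributed, and are independent of $x_i$. Each $w_j^*$ is standard Gaussian and has the same $V^\perp$-component as $w_j$.

By (B.3), $\langle z_i-z^*,x_i\rangle=y_i\rho\sqrt{d_0}/\nu_i+O(1)$. Thus

$$\langle w_j,x_i\rangle=\langle w_j^*,x_i\rangle+\theta a_ib_j\psi_{ji}+O\big(\rho\theta n^{-1/2}+N^{-1/2}\big).$$

Lemma A.3 and Hölder's inequality give

$$[k_N]_i=\frac1N\sum_j\omega_j\sigma(\langle w_j^*,x_i\rangle)+\theta a_i\cdot\frac1N\sum_j\omega_jb_j\psi_{ji}\sigma'(g_{ji}),$$

up to an $L^2$ error of at most $CN^{-1/2}+o(\theta/\sqrt n)$.

Given $x_i$, each average has independent terms of bounded variance. Since $x_*$ is orthogonal to $x_i$ and $u_i$, their means are $\zeta_0^2$ and $\gamma\,\mathbb E[\omega_1b_1]$. Summing the squared errors over $i$ proves the claim. ∎

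### B.2 Proof of Theorem 2.4

Set

$$\epsilon_n=\max\Big\{\frac{n^{2/m}}d,\ \frac N{r_n^2nd}\Big\}\to0,\qquad d_0=\lceil\sqrt{\epsilon_n}\,d\rceil.$$

Fix $B>0$ and choose $\rho$ so that $\theta=B/\gamma$. Then $\rho\le\theta r_n\epsilon_n^{1/4}=o(r_n)$, and (B.1) holds.

Take the profile $b_j=-\operatorname{clip}(f_U(w_j)/B)$, which is a function of $(w_j^\perp,y)$. Then

$$|f_U(w_j)+\gamma\theta b_j|=(|f_U(w_j)|-B)_+\le f_U(w_j)^2/B.$$

By (B.5), (B.6) and Proposition B.4,

$$\limsup_{n\to\infty}\mathbb E\big[a^\top K_N(X)a\big]\le3\|\sigma\|_4^4/B^2.$$

For each fixed $B$, the ratio $\rho/r_n$ and the errors in Lemma B.2 and Proposition B.4 tend to zero. By a diagonal argument, they still do so along some sequence $B=B_n\to\infty$. Along that sequence, $\mathbb E[a^\top K_N(X)a]\to0$. Markov's inequality completes the proof. ∎

### B.3 Proofs of Theorem 2.5 and Corollary 2.6

Let $\mathcal F$ consist of all functions $f(w)=\sum_iv_i\sigma(\langle w,x_i\rangle)$ with $X\in\mathcal B(\bar X,r,\frac12)$ and $\|f\|_2^2=v^\top K(X)v=1$. For these functions, $\|v\|^2\le1/\lambda_0$. We must show that $\frac1N\sum_jf(w_j)^2\ge1-\eta$ for all $f\in\mathcal F$.

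*Truncation.* For $L\ge\ell$, split $f=f_{\le L}+f_{>L}$ by Hermite degree. Lemma A.1 gives $\|f_{>L}\|_2^2\le3\sigma_{>L}^2/(2\lambda_0)$. By (T1), for $T>0$,

$$\|(|f|-T)_+\|_2\le\|f_{>L}\|_2+\frac{\|f_{\le L}\|_4^2}T\le\Big(\frac{3\sigma_{>L}^2}{2\lambda_0}\Big)^{1/2}+\frac{3^L}T.$$

Choose $L$ and then $T$, depending only on $\sigma,\ell,\eta$, to make the right side at most $\eta/4$. With $h(t)=\min(t^2,T^2)$, we obtain $\mathbb Eh(f)\ge1-\eta/2$ for all $f\in\mathcal F$.

*Uniform deviation.* Let $e_j$ be independent uniform signs, and put

$$Z_i=\sup_{\|x-\bar x_i\|\le r}\Big|\sum_je_j\sigma(\langle w_j,x\rangle)\Big|.$$

Apply (T2) with $\varphi_j(t)=\sigma(\langle w_j,\bar x_i\rangle+t)-\sigma(\langle w_j,\bar x_i\rangle)$. This gives $\|Z_i\|_2\le\sqrt N\,(\|\sigma\|_2+2r\sqrt d)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_je_jf(w_j)\Big|\le\lambda_0^{-1/2}\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}\le C\sqrt{Nn(1+r^2d)}.$$

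The function $h$ is $2T$-Lipschitz. Symmetrization and (T2) therefore give

$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_jh(f(w_j))-\mathbb Eh(f)\Big|\le CT\sqrt{\frac{n(1+r^2d)}N}.$$

This is at most $\eta/4$ if the constant in the theorem is large enough. Changing one $w_j$ changes the supremum by at most $T^2/N$. By the bounded differences inequality, the supremum is at most $\eta/2$ with probability at least $1-e^{-cN}$. Since $f^2\ge h(f)$, Theorem 2.5 follows. ∎

*Proof of Corollary 2.6.* In the first case, by passing to subsequences, we may assume that $N<n$ always or that $N\ge n$ always. If $N<n$, then $K_N(\bar X)$ is singular. If $N\ge n$, then $r_n^2d\to\infty$ and $N=o(r_n^2nd)$. Theorem 2.4 applies, and $\lambda_{\min}(S(X))\le y^\top K_N(X)y/(\lambda_0n)$.

In the second case, Theorem 2.5 gives the lower bound. For the upper bound, $\lambda_{\min}(S(\bar X))\le[K_N(\bar X)]_{11}/\|\sigma\|_2^2\to1$ in probability. ∎

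### B.4 Proof of Theorem 2.7

Take $X$ from Section B.2. For KRR, on the event $\Delta(X)\le\frac12$,

$$\frac{\|\alpha\|^2}n\le(\lambda+\lambda_0)^{-2},\qquad[K_\lambda^{-1}]_{ii}\ge\frac1{[K_\lambda]_{ii}}=\frac1{\lambda+\|\sigma\|_2^2}.$$

These inequalities give the stated bounds for KRR.

For RFRR, the inequality $t^2/(t+\lambda)^2\le t/\lambda$ gives

$$\|y-\lambda\alpha\|^2=\|K_N(K_N+\lambda I)^{-1}y\|^2\le y^\top K_Ny/\lambda=o_{\mathbb P}(n).$$

Hence $E_{\rm train}^{\mathsf{RF}}\to1$ and $\frac1n\sum_i|\lambda\alpha_i|^{2/3}\to1$ in probability.

We next show that

$$\tau:=\operatorname{tr}(K_N(X)+\lambda I)^{-1}\le(\lambda+\lambda_0)^{-1}+o_{\mathbb P}(1).\tag{B.8}$$

For the deterministic dataset $\bar X$,

$$\mathbb E\|K_N(\bar X)-K(\bar X)\|_F^2\le n^2\|\sigma\|_4^4/N=o(n).$$

The resolvent identity then gives (B.8) with $\bar X$ in place of $X$. By the second claim of Proposition B.4, $\frac1N\|\sigma(WX)-\sigma(W\bar X)\|_F^2=o_{\mathbb P}(n)$. The function $t\mapsto(t^2+\lambda)^{-1}$ is Lipschitz. The Hoffman–Wielandt inequality for singular values therefore transfers the bound to $X$.

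The claim for GCV follows from ${\rm GCV}^{\mathsf{RF}}=E_{\rm train}^{\mathsf{RF}}/(\lambda\tau)^2$. For CV, Hölder's inequality gives

$$\frac1n\sum_i|\alpha_i|^{2/3}\le({\rm CV}^{\mathsf{RF}})^{1/3}\,\tau^{2/3}.$$

Thus ${\rm CV}^{\mathsf{RF}}\ge(1-o_{\mathbb P}(1))/(\lambda\tau)^2$, and (B.8) completes the proof. ∎

### B.5 Proof of Theorem 2.8

Suppose that $X^\top x_*=0$ and $\Delta(X)\le\frac12$. Then $K(X,x_*)=\zeta_0^2\mathbf 1$. For any weight vector $s$, (2.1) equals $\sigma_{>0}^2+Q(s)+\sigma_\varepsilon^2\|s\|^2$, where

$$Q(s)=\zeta_0^2(\mathbf 1^\top s-1)^2+s^\top(K-\zeta_0^2\mathbf 1\mathbf 1^\top)s\ \ge\ \zeta_0^2(\mathbf 1^\top s-1)^2+\lambda_0\|s\|^2.\tag{B.9}$$

The KRR weights minimize $Q(s)+\lambda\|s\|^2$. By Lemma A.1, the value at $s=\mathbf 1/n$ is at most $Cn^{-1/m}$. With (B.9), this gives $\mathcal L^{\mathsf K}=\sigma_{>0}^2+o(1)$. It remains to construct $X$ so that the RFRR weights $s_N$ satisfy $Q(s_N)\ge c$.

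Use Section B.1, with $d_0$ as in Section B.2 and with $V,U$ orthogonal to $x_*$. Take $b_j=\operatorname{clip}(\omega_j/B)$. The constants $B$ and $\theta$ are fixed below. As before, $\rho=o(r_n)$ and $\Delta(X)\to0$ in probability. Also $X^\top x_*=0$.

The signs $y$ are now auxiliary variables. Condition on the event $\mathbb E_wf_U(w)^4\le6\|\sigma\|_4^4$, which depends only on $y$ and has probability at least $\frac12$ by (B.6). This preserves the law of $W$ and every convergence in probability proved above. By Chebyshev's inequality, $\frac1N\sum_jf_U(w_j)^2\le3\|\sigma\|_4^2$ with probability tending to one.

Completing the square gives, also for $\lambda=0$,

$$s_N^\top k_N=\frac{\|\omega\|^2}N-\min_v\Big\{\frac1N\|\sigma(WX)v-\omega\|^2+\lambda\|v\|^2\Big\}.$$

Evaluate the expression in braces at $v=Ba/(\gamma\theta)$. By Proposition B.4 and the law of large numbers,

$$\frac1{\sqrt N}\|\sigma(WX)v-\omega\|\le\frac{\sqrt3B\|\sigma\|_4}{\gamma\theta}+\|(|\sigma|-B)_+\|_2+o_{\mathbb P}(1),\qquad\|v\|=\frac B{\gamma\theta}.$$

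Choose $B$ and then $\theta$ so large that the minimum is at most $\sigma_{>0}^2/4$ with probability tending to one. Since $\|\omega\|^2/N\to\zeta_0^2+\sigma_{>0}^2$, with probability tending to one we have

$$s_N^\top k_N\ge\zeta_0^2+\sigma_{>0}^2/2.$$

On the other hand, Proposition B.5 and $n/N\to0$ give $\|k_N-\zeta_0^2\mathbf 1\|\le\gamma\theta\|\sigma\|_2+o_{\mathbb P}(1)$. By (B.9), with probability tending to one,

$$s_N^\top k_N-\zeta_0^2=\zeta_0^2(\mathbf 1^\top s_N-1)+s_N^\top(k_N-\zeta_0^2\mathbf 1)\le C\sqrt{Q(s_N)},$$

where $C$ depends only on $\sigma,\ell,\lambda$. Hence $Q(s_N)\ge\sigma_{>0}^4/(4C^2)$. ∎

### B.6 Proof of Theorem 2.9

*Part (i): concentration.* We may assume $\mu\le1$. The hypothesis implies $N\ge nd$.

Let $B=2\sqrt{\log N}$ and $\sigma_B(t)=\sigma(B\operatorname{clip}(t/B))$. Let $\mathcal M$ be a $1/N$-net of the sphere with $|\mathcal M|\le(3N)^d$, and let $\pi x$ be a nearest net point to $x$. Then

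$$|\sigma(\langle w,x\rangle)-\sigma_B(\langle w,\pi x\rangle)|\le|\langle w,x-\pi x\rangle|+(|\langle w,\pi x\rangle|-B)_+.\tag{B.10}$$

For a standard normal $g$, we have $\mathbb E(|g|-B)_+^2\le e^{-B^2/2}=N^{-2}$. So the left side of (B.10) has $L^2$ norm at most $2/N$.

For $x'\in\mathcal M$, the norm $\|(|Wx'|-B)_+\|$ is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $1$. By Gaussian concentration and a union bound, with probability at least $1-C/N$, all these norms are at most $C\sqrt{d\log N}$ and $\|W\|\le3\sqrt N$. On this event, the empirical $L^2$ norm of (B.10) is at most $C\sqrt{d\log(N)/N}$, uniformly in $x$.

Now let $f=\sum_iv_i\sigma(\langle\cdot,x_i\rangle)$, with $K(X)\succeq\mu I$ and $\|f\|_2=1$. Then $\|v\|_1\le\sqrt{n/\mu}$. Therefore $\tilde f=\sum_iv_i\sigma_B(\langle\cdot,\pi x_i\rangle)$ is within $C\sqrt{nd\log(N)/N}\le1$ of $f$, in both the population and the empirical norm.

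Apply (T4) with

$$Z=(\sigma_B(\langle w,x'\rangle))_{x'\in\mathcal M},\qquad H=|\sigma(0)|+B,\qquad s=n/\mu,\qquad\delta=C'\log^2(N)\sqrt{nd/N}.$$

Take $T$ to be the part of the $\ell_1$ ball on which the population norm is at most $2$. We have $H^2\le C\log N$, $\log(e|\mathcal M|)\le Cd\log N$, and $\log(sH^2/\delta)\le C\log N$. The hypotheses of (T4) hold if $C'$ is large and the constant defining $\epsilon$ is larger still.

It follows that $|\frac1N\sum_jf(w_j)^2-1|\le C\delta\le\epsilon$ for all such $f$, with probability at least $1-C/N$. This is the bound on $\|S(X)-I\|$. After enlarging constants, we may intersect with the same event for $n+1$ points.

*Part (i): errors.* On this event, $(1-\epsilon)K_\lambda\preceq K_N+\lambda I\preceq(1+\epsilon)K_\lambda$. The two inverses therefore differ in norm by at most $2\epsilon/(\lambda+\mu)$. The reciprocals of their diagonal entries, and of their traces, agree up to factors $1\pm\epsilon$.

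Each of the three statistics has the form $\frac1n\|MA_\lambda^{-1}y\|^2$ with $M$ diagonal. For KRR, $\|M\|\le\lambda+\|\sigma\|_2^2$. Thus the two matrices $MA_\lambda^{-1}$ have bounded norm and differ by at most $C\epsilon$, uniformly in $\lambda$. This gives the first three bounds.

For (2.1), let $\tilde K$ and $\tilde K_N$ be the kernel matrices of $[X,x_*]$. Let $s_K$ and $s_N$ be the weights of the two methods, and set $v=(-s_K,1)$. Comparing the KRR objective at $s_K$ and at $0$ gives

$$\mu\|v\|^2\le v^\top\tilde Kv\le\|\sigma\|_2^2.$$

The vector $(K_N+\lambda I)(s_N-s_K)$ consists of the first $n$ entries of $(\tilde K_N-\tilde K)v$. Taking its inner product with $s_N-s_K$ gives

$$\|K^{1/2}(s_N-s_K)\|\le2\epsilon\|\sigma\|_2.$$

By the triangle inequality in $L^2$, the square roots of the two errors differ by at most $C(1+\sigma_\varepsilon^2)^{1/2}\epsilon$. Also $\mathcal L^{\mathsf K}\le C(1+\sigma_\varepsilon^2)$. The last bound follows.

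*Part (ii).* Fix a unit vector $x_*$. Choose a deterministic dataset $\bar X$ of $n-1$ points in $x_*^\perp$ with $\Delta(\bar X)\to0$. Apply Section B.1 to these points, with $V,U$ orthogonal to $x_*$ and

$$\epsilon_n=\max\Big\{\frac{n^{2/m}}d,\ \eta_n\sqrt{\frac N{nd}}\Big\},\qquad d_0=\lceil\sqrt{\epsilon_n}\,d\rceil,\qquad\rho=\epsilon_n^{1/4},\qquad b_j=\operatorname{clip}(\omega_j).$$

Then (B.1) holds and $\theta/\eta_n\to\infty$. Also $\rho^2d_0\to\infty$, so $n/N=o(\theta^2)$. Proposition B.5 gives

$$a^\top(k_N-\zeta_0^2\mathbf 1)=\theta\big(\gamma\,\mathbb E[\omega_1b_1]+o_{\mathbb P}(1)\big),\qquad\mathbb E[\omega_1b_1]>0.$$

The $n$-point dataset $\tilde X=[X,x_*]$ has $\Delta(\tilde X)=\Delta(X)\to0$ in probability. By the definition of $S$,

$$|a^\top(k_N-\zeta_0^2\mathbf 1)|\le\|S(\tilde X)-I\|\;\|\sigma\|_2\,\big(a^\top K(X)a\big)^{1/2}.$$

By Lemma B.3 and (B.6), $a^\top K(X)a$ has bounded expectation. Hence $\|S(\tilde X)-I\|/\eta_n\to\infty$ in probability. ∎

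### B.7 Proof of Theorem 2.10

Both parts use the following observation. For $i\le p$, let $u_i$ be a fixed unit vector. Let $v_i$ be a continuous odd map from $\mathbb R^k\setminus\{0\}$ to the unit vectors orthogonal to $u_i$. Put $x_i^\pm(t)=(u_i\pm v_i(t))/\sqrt2$. These are orthogonal unit vectors. Define

$$F(t_1,\dots,t_p)=\sum_{i=1}^p\|t_i\|\,\big[\phi(x_i^+(t_i))-\phi(x_i^-(t_i))\big],$$

where a term is zero if $t_i=0$.

Since $\phi$ is bounded, $F$ is continuous on $\mathbb S^{pk-1}$. It is also odd. If $N<pk$, the Borsuk–Ulam theorem gives a zero of $F$. At that zero, the $2p$ points $x_i^\pm$ have linearly dependent features. For indices with $t_i=0$, we may use any point in the range of $v_i$.

*Part (i): supports.* Let $q=\lceil3/\epsilon\rceil\le4/\epsilon$ and $k=\lfloor d/(3q)\rfloor$. The hypotheses give $k\ge\epsilon d/24$ and $k/q\ge2\log n$.

Choose $3k$ disjoint blocks of $q$ coordinates. For each $i\le\lceil n/2\rceil$, form a set $T_i$ by picking one coordinate from each block, uniformly and independently. For $i\ne i'$, the size $|T_i\cap T_{i'}|$ is binomial with mean $3k/q$. By Chernoff's bound, it exceeds $6k/q$ with probability at most $e^{-k/q}\le n^{-2}$. Fix a choice for which all these intersections have size at most $6k/q$.

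*Part (i): vectors with small entries.* Let $M$ be a $2k\times k$ Vandermonde matrix with distinct nodes. For $t\ne0$, the vector $Mt$ has more than $k$ nonzero entries. Let $h(t)>0$ be the $k$-th largest of their absolute values. Let $v(t)$ be the normalization of $\operatorname{clip}(Mt/h(t))$, with the clipping applied entrywise. The map $v$ is continuous and odd. At least $k$ entries have absolute value $1$ before normalization, so $\|v(t)\|_\infty\le k^{-1/2}$.

Let $v_i$ be a copy of $v$ on $2k$ coordinates of $T_i$. Let $u_i$ equal $k^{-1/2}$ on the other $k$ coordinates of $T_i$, and zero elsewhere. Every $x_i^\pm(t)$ is supported on $T_i$ and has entries of size at most $(2k)^{-1/2}$. Points with different indices therefore have inner product at most $3/q\le\epsilon$ in absolute value, for all values of their parameters.

Apply the observation with $p=\lfloor n/2\rfloor$, noting that $pk\ge\epsilon nd/72$. If $n$ is odd, add any point $x_{p+1}^+(t)$. The final claim of part (i) follows from $\Delta(X)\le n\epsilon^m$ with $\epsilon=(\delta/n)^{1/m}$.

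*Part (ii).* Place the given dataset $U=[u_1,\dots,u_{n/2}]$ in the first $d/2$ coordinates. Let $v_i(t)=t/\|t\|$ in the other $d/2$ coordinates. The observation, with $p=n/2$ and $k=d/2$, gives a dataset with linearly dependent features. Its Gram matrix is

$$G=\tfrac12\big(J_+\otimes G_U+J_-\otimes G_V\big),\qquad J_\pm=\begin{pmatrix}1&\pm1\\\pm1&1\end{pmatrix},$$

where $G_U$ and $G_V$ are the Gram matrices of the $u_i$ and of the selected vectors $v_i$.

Since $\sigma$ is not a polynomial, there is $q\ge m+1$ with $\zeta_q\ne0$. Every term in the binomial expansion of $G^{\odot q}$ is positive semidefinite. Keeping the first two terms, and using Lemma A.1 and the Schur product theorem, gives

$$2^qG^{\odot q}\succeq J_+\otimes G_U^{\odot q}+J_-\otimes\big(G_U^{\odot(q-1)}\odot G_V\big)\succeq\tfrac12(J_++J_-)\otimes I=I.$$

Hence $K(X)\succeq2^{-q}\zeta_q^2I$, which proves part (ii). ∎
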